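# Optimal Partitions and Asymptotic Efficiency Limits for Two-Stage Selection with Regression Metamodels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a quadratic on each partition of the domain can greatly reduce the simulation budget needed to select the best design. When the response is only approximately quadratic, the saving depends on the partition. We find the best partition and the largest saving for one design variable on a grid of spacing $h\to0$. We assume normal noise with common variance, a bounded $r$th derivative, a nondegenerate minimum, and an indifference zone $d$ with $h^r\ll d\ll h^2$. In the procedures we study, a pilot of negligible size chooses a partition and an allocation, and a least squares fit on that partition makes the selection. We compare their worst-case budget with that of the best sequential procedure of any kind, as the required probability of correct selection tends to one. The best quadratic metamodel has efficiency exactly 100% for $r=3$, 81% for $r=4$, and 0 for $r\ge5$. Three support points attain the first two values. For $r=4$ they place the best design at 21.1% of the length of the partition. For every degree $s\ge2$ and every $r>s$, we reduce the efficiency to an optimization over $s+1$ points.

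**Keywords:** simulation; budget allocation; regression; partitioning; lower bounds

## 1 Introduction

Ranking and selection (R&S) procedures spend a limited number of simulation runs to find the best of finitely many designs. Optimal computing budget allocation [7] raises the probability of correct selection (*PCS*) by directing runs to the designs that are hard to separate. When the designs are levels of a numerical variable, a metamodel also lets a run at one level inform comparisons at others.

Brantley et al. [5] use a quadratic metamodel for this purpose. Brantley, Lee, Chen and Xu [6] fit a separate quadratic on each partition of the domain. Following de la Garza [8], they simulate three support points per partition. Xiao et al. [18] and Gao et al. [10] give large deviations treatments of the partitioned model. These allocations are derived with the partition given and the quadratic model taken as exact. The conclusions of [6] ask for a partition that maximizes efficiency. That question requires an account of model error, because widening a partition lowers the variance of a comparison and raises its bias.

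We therefore ask: i) which partition and allocation are best for a smooth response; ii) whether more support points help once the model is inexact; and iii) how much could be gained by abandoning the metamodel. We answer these questions for a fine one-dimensional grid, normal noise and a small indifference zone. The partition and allocation may depend in any way on a pilot of negligible size, and the final decision is made by one least squares fit. Table 1 gives the results for quadratics.

**Table 1.** Best worst-case efficiency of a two-stage quadratic metamodel relative to all sequential procedures, as the grid is refined and then the required *PCS* tends to one.

| Bounded derivative | Efficiency | Position of the best design in the partition | Shares of the left end, center and right end |
|---|---|---|---|
| third | $1$ | 50% | 50%, 0%, 50% |
| fourth | $81/100$ | 21.1% | 46.7%, 50%, 3.3% |
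| fifth or higher | $0$ | – | – |

Thus the within-partition rule of [6] cannot be improved in this class for a bounded third or fourth derivative, provided the partition is placed correctly. The remaining loss belongs to least squares itself. For a partition and allocation fixed in advance, we also give four quartic responses on which the fourth-derivative budget is necessary at every confidence level. Such designs lose a polynomial factor on smoother classes.

The obstruction is that a fit of degree $s$ compares two designs through coefficients with at most $s$ sign changes, however many locations are simulated. Our main step shows that such coefficients never do better than the best formula on $s+1$ points. This is a counterpart of de la Garza's theorem for an inexact model.

Several earlier results are close. Polyak and Tsybakov [15] find the optimal order of accuracy for noisy optimization of smooth functions; see [1,19] for the dependence on dimension. Lam et al. [14] show that, for a third-order class and squared error, the central difference is minimax among linear gradient estimators and within a constant factor among all estimators. Box and Draper [4] introduce designs that balance bias against variance. Gasser et al. [11] relate the order of a smoothing kernel to its sign changes. The off-center nodes in Table 1 are those found by Ash and Jones [2] for three-point numerical differentiation, and Ash et al. [3] treat other fixed numbers of nodes. Our benchmark for unrestricted procedures applies Kolmogorov's inequality [13] through the duality of Stechkin [17] and the two-point method used by Donoho [9]. To our knowledge, the reduction to $s+1$ points and the sharp limits over all partitions and allocations are new.

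Section 2 describes the setting and reduces the number of support points. Section 3 proves the lower bounds, and Section 4 gives partitions and allocations that attain them. Section 5 works out an example, and Section 6 concludes.

## 2 Problem Setting and Minimax Framework

The design locations are $X_h=\{(i+\frac12)h:i\in\mathbb Z\}\cap[-1,1]$. A run at $x$ returns $y(x)$ plus independent $N(0,\sigma^2)$ noise, and the best location $x_b$ has the smallest mean.

Fix integers $s\ge2$ and $r\ge s+1$ and constants $L,\mu,\sigma>0$. Limits are taken as $h\to0$, with an indifference zone $d=d(h)$ such that

$$d/h^2\to0,\qquad d/h^r\to\infty. \tag{1}$$

Put $g=d/h$. We write $\Pi_j$ for the polynomials of degree at most $j$ and $\|f\|$ for the supremum norm. The bound $\|y^{(r)}\|\le L$ means that $y^{(r-1)}$ is $L$-Lipschitz.

The class $\mathcal F_r$ consists of the responses $y$ on $[-1,1]$ with $\|y^{(r)}\|\le L$ for which $x_b\in[-\frac12,\frac12]$ has a neighbor $x_{b'}$ satisfying

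$$y(x_{b'})-y(x_b)\ge d,\qquad y(x)-y(x_b)\ge\mu(x-x_b)^2\quad(x\in X_h,\ x\ne x_{b'}). \tag{2}$$

This describes a nondegenerate minimum with one close competitor. Other local minima are allowed.

Fix $P^*\in(\frac12,1)$ and let $z=\Phi^{-1}(P^*)$, where $\Phi$ is the standard normal distribution function. A procedure, defined for each small $h$, knows all these constants and uses at most $T$ runs. It is *valid* if $PCS\ge P^*$ for every $y\in\mathcal F_r$. Let $T^*$ be the smallest budget of any valid sequential procedure.

A *metamodel procedure of degree $s$* has two stages.

1. It performs an arbitrary sequential pilot with $o(g^{-2r/(r-1)})$ runs, which is $o(T^*)$ by Proposition 2. From the pilot it chooses a partition (an interval), a set of finalists in it, the locations of the remaining runs, and a weight $v_t\ge0$ for each run of either stage. At least $s+1$ locations receive positive weight.
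2. It performs the remaining runs and finds the $\hat p\in\Pi_s$ that minimizes $\sum_tv_t(Y_t-\hat p(x_t))^2$, where $Y_t$ is the output of run $t$. It selects the finalist with the smallest fitted value, breaking ties to the left.

Some limit on the pilot is necessary, since a pilot of $T^*$ runs could make the selection by itself.

Consider the finalists $\pm h/2$ and put $Df=(f(h/2)-f(-h/2))/h$. There is a nonzero $q\in\Pi_s$ with $\sum_tv_tq(x_t)p(x_t)=Dp$ for all $p\in\Pi_s$. The normal equations give

$$D\hat p=\sum_t v_tq(x_t)Y_t. \tag{3}$$

The coefficients therefore have the signs of a polynomial of degree at most $s$.

Let $\mathcal M_s$ be the set of finite signed measures $a$ on $\mathbb R$ such that $q\,da\ge0$ for some nonzero $q\in\Pi_s$. Write $a(f)=\int f\,da$, and let $\|a\|$ be the total variation. With $\mathcal G=\{f\in C_c^\infty(\mathbb R):\|f^{(r)}\|\le1\}$, define

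$$B(a)=\sup_{f\in\mathcal G}|a(f)-f'(0)|,\qquad J(a)=\|a\|+B(a).$$

If $a$ is used as a formula for $f'(0)$, then $B(a)$ is its worst bias and $\|a\|$ governs its standard deviation. We will see that a formula with $J(a)=c$ corresponds to the length scale, amplitude and budget

$$\delta_c=\Big(\frac{g}{cL}\Big)^{1/(r-1)},\qquad A_c=L\delta_c^r,\qquad T(c)=\frac{\sigma^2z^2}{A_c^2}=\sigma^2z^2\Big(\frac{c^rL}{g^r}\Big)^{2/(r-1)}. \tag{4}$$

Note that $A_c/\delta_c=g/c$. By (1), $\delta_c\to0$ and $h/\delta_c\to0$.

Let $c_{s,r}$ be the infimum of $J$ over measures with at most $s+1$ atoms.

**Theorem 1** *We have $\inf_{a\in\mathcal M_s}J(a)=c_{s,r}$. This value is infinite for $r\ge s+3$, and is finite and attained for $r=s+1$ and $r=s+2$. For $r=s+2$,*

$$c_{s,r}=\frac{\min\{|C_r'(u)|:C_r''(u)=0\}}{(2^{r-1}r!)^{1/r}}, \tag{5}$$

*where $C_r(\cos\theta)=\cos r\theta$ is the Chebyshev polynomial. In particular, $c_{2,4}^4=4096/2187$.*

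Proof: See Appendix A.

For the benchmark, let $\Lambda_r=\frac4\pi\sum_{j\ge0}(-1)^{j(r+1)}(2j+1)^{-r-1}$ be the Favard constants, and put $c_r=\Lambda_{r-1}\Lambda_r^{-(r-1)/r}$. Then $c_3^3=9/8$ and $c_4^4=512/375$.

**Proposition 2** *Under* (1), *$T^*=(1+o(1))T(c_r)$. Moreover, $c_{2,3}=c_3$, and $c_{s,r}>c_r$ whenever $r\ge4$.*

Proof: See Appendix C.

## 3 Limits on the *PCS*

In this section we construct finitely many responses such that every partition and allocation performs poorly on at least one of them. We begin with a test for membership in $\mathcal F_r$.

**Lemma 3** *Suppose that $\|y^{(r)}\|\le L$ and, on $X_h$,*

$$y(x)=\text{constant}+Gx+(x^2-h^2/4)\psi(x),\qquad g\le|G|\le2\mu h,\quad\psi\ge2\mu.$$

*Then $y\in\mathcal F_r$ and $x_b=-\operatorname{sgn}(G)h/2$. In particular, if $\|f^{(r)}\|\le1$, $\|f''\|<\infty$ and $f'(0)>c>0$, then for small $h$ the responses*

$$y_f^\pm(x)=3\mu x^2\pm A_cf(x/\delta_c) \tag{6}$$

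*belong to $\mathcal F_r$ and have best locations $\mp h/2$.*

Proof: By symmetry, take $G>0$. With $u=x+h/2\in h\mathbb Z$, we have $y(x)-y(-h/2)=Gu+u(u-h)\psi(x)$. This is at least $d$ for $u=h$, and at least $\mu u^2$ for $u\ge2h$ or $u\le-h$.

For (6), interpolate linearly at $\pm h/2$. This gives $G=\pm(g/c)(f'(0)+o(1))$ and $\psi=3\mu+O(\delta_c^{r-2})$, and $g=o(h)$ by (1). ∎

**Lemma 4** *If $0<c<c_{s,r}$, there are $f_1,\dots,f_n\in\mathcal G$, all with $f_j'(0)>c$, such that every nonzero $a\in\mathcal M_s$ satisfies $a(f_j)<\|a\|$ for some $j$.*

Proof: Take $a\in\mathcal M_s$ with $\|a\|\le1$. Suppose that the convex set $\{(f'(0),a(f)):f\in\mathcal G\}$ misses the open quadrant $\{(u,v):u>c,\ v<1\}$. By separation, there are $\alpha,\beta\ge0$, not both zero, such that

$$\alpha f'(0)-\beta a(f)\le\alpha c-\beta\qquad(f\in\mathcal G).$$

Taking $f=0$ shows that $\alpha>0$, so we may set $\alpha=1$. Since $\mathcal G=-\mathcal G$, we obtain $B(\beta a)\le c-\beta$. Hence $J(\beta a)\le c$, contrary to Theorem 1.

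The weak-star open sets $\{a:a(f)<1\}$, for $f\in\mathcal G$ with $f'(0)>c$, therefore cover $\mathcal M_s\cap\{\|a\|\le1\}$. This set is closed in the weak-star compact, metrizable unit ball. Indeed, if $a_k\to a$ and $q_k\,da_k\ge0$, normalize the coefficients of $q_k$ and pass to a limit $q\ne0$; then $q\,da\ge0$. A finite subcover gives the result. ∎

**Theorem 5** *Assume* (1), *and let $0<c<c_{s,r}$. There is $P_0<1$, depending only on $c,s,r$, such that for $P^*>P_0$ every valid metamodel procedure of degree $s$ has $T>T(c)$ for all small $h$.*

Proof: Choose $c'\in(c,c_{s,r})$, and apply Lemma 4 and (6) with $c'$. This gives $2n$ responses $y_{f_j}^\pm$ in $\mathcal F_r$. Write $A=A_{c'}$ and $\delta=\delta_{c'}$. If $T\le T(c)$, then $A\sqrt T/\sigma\le\theta z$, where $\theta=(c/c')^{r/(r-1)}<1$.

Condition on the pilot and on the choices made from it. We claim that one of the $2n$ responses has conditional error probability at least $\Phi(-\theta z)$. This is immediate if either of $\pm h/2$ is not a finalist.

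Otherwise, let $a$ place mass $v_tq(x_t)$ at $x_t/\delta$ for each second-stage run in (3). Then $a\in\mathcal M_s$. If $a=0$, the value of $D\hat p$ is already determined and one of $\pm h/2$ cannot be selected, so the claim again holds.

If $a\ne0$, choose $j$ with $a(f_j)<\|a\|$. Under $y_{f_j}^\pm$, the statistic $D\hat p$ is normal with mean $w_0\pm Aa(f_j)$, where $w_0$ does not depend on the sign. By the Cauchy–Schwarz inequality, its standard deviation is at least $\sigma\|a\|/\sqrt T$. Correct selection requires $D\hat p\ge0$ under the plus sign and $D\hat p\le0$ under the minus sign. Taking the plus sign if $w_0\le0$, and the minus sign otherwise, proves the claim.

Let $Q$ be the law of the pilot and the resulting choices under the response $3\mu x^2$. One of the $2n$ responses satisfies the claim on an event of $Q$-probability at least $1/(2n)$. If the pilot has $T_0$ runs, its law under that response has Kullback–Leibler divergence from $Q$ at most $T_0A^2\|f_j\|^2/(2\sigma^2)=o(1)$. By Pinsker's inequality, that response has

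$$1-PCS\ge\Big(\frac1{2n}-o(1)\Big)\Phi(-\theta z).$$

Since $\theta<1$, we have $\Phi(-\theta z)>2n\Phi(-z)$ for all large $z$. For such $z$ and small $h$, the procedure is not valid. ∎

We next consider a *prescribed design*, as in the static allocation problem of [6]. The partitions, allocation and weights are fixed in advance, with at least $s+1$ positively weighted support points in each partition. A polynomial of degree $s$ is fitted on each partition, and the location with the smallest fitted value is selected. Here the bound holds at every confidence level, and the difficult responses are explicit.

**Theorem 6** *Let $r=s+2$, assume* (1), *and put $\lambda=L/r!$ and $M=2\mu+(s+2)\lambda$. Fix any $P^*\in(\frac12,1)$. If a prescribed design has $PCS\ge P^*$ on each of the four polynomials*

$$y(x)=gx+(x^2-h^2/4)\big(M\pm(s+1)\lambda x^{s-1}\pm\lambda x^s\big), \tag{7}$$

*then $T\ge(1-o(1))T(c_{s,s+2})$.*

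Proof: Fix $0<c<c_{s,r}$ and write $A=A_c$, $\delta=\delta_c$. By Lemma 3, all four responses have best location $-h/2$.

Let $W$ be the result of applying $D$ to the fitted values. It is linear in the outputs, with mean $a(y)$ for a measure $a$ on $X_h$, and its standard deviation is at least $\sigma\|a\|/\sqrt T$. The functional $e=a-D$ vanishes on $\Pi_s$. One choice of signs in (7) therefore gives

$$EW=g-\beta,\qquad\beta=\lambda\big(|e(x^{s+2})|+(s+1)|e(x^{s+1})|\big).$$

It suffices to prove $g-\beta\le A\|a\|$ for small $h$. Then $PCS\le P(W\ge0)\le\Phi(A\sqrt T/\sigma)$, which forces $T\ge T(c)$.

Case 1 (a boundary separates $\pm h/2$). The measure $a$ has mass $1/h$ on one partition and $-1/h$ on the other. Thus $g\le d\|a\|/2$, and $d/A=ch/\delta\to0$.

Case 2 (one partition contains $\pm h/2$). By (3), $a$ has at most $s$ sign changes. Place a root at each change and append factors $1+x$ as needed. This gives a polynomial $q$ of degree exactly $s$, with leading coefficient $\pm1$, all roots in $[-1,1]$, and $q\,da\ge0$.

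Put $\omega=(x^2-h^2/4)q$. Then $\omega\,da\ge0$ and $D\omega=0$, so

$$\int|\omega|\,d|a|=e(\omega)\le|e(x^{s+2})|+s|e(x^{s+1})|.$$

By Lemma 4, applied after rescaling, some $\varphi=Af_j(\cdot/\delta)$ has $a(\varphi)<A\|a\|$. Also $D\varphi\ge g$ for small $h$.

Let $H\in\Pi_{s+1}$ interpolate $\varphi$ at the roots of $\omega$, counted with multiplicity. The remainder formula gives $|\varphi-H|\le\lambda|\omega|$. The coefficient of $x^{s+1}$ in $H$ is at most $\|\varphi^{(s+1)}\|/(s+1)!=O(\delta)$ in absolute value. Hence, for small $h$,

$$|e(\varphi)|\le O(\delta)\,|e(x^{s+1})|+\lambda\int|\omega|\,d|a|\le\beta.$$

It follows that $g-\beta\le D\varphi+e(\varphi)=a(\varphi)<A\|a\|$. ∎

The polynomials (7) belong to $\mathcal F_{r'}$ for every $r'\ge s+2$. When $h^4\ll d\ll h^2$, a prescribed quadratic design therefore needs order $g^{-8/3}$ runs on each of these classes, even if its designer knows where the best location is. By Proposition 2, order $g^{-2r'/(r'-1)}$ suffices for an unrestricted procedure. This is polynomially smaller for $r'\ge5$.

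## 4 Optimal Partitions and Allocations

The lower bounds are attained by locating two adjacent finalists with the pilot and then placing an optimal formula of Theorem 1 around them.

**Theorem 7** *Assume* (1) *and $r\in\{s+1,s+2\}$. For every $P^*\in(\frac12,1)$, there is a valid metamodel procedure of degree $s$ with $T=(1+o(1))T(c_{s,r})$. For $s=2$, its final fit uses three support points and ordinary least squares, and*

$$T\sim\frac{9\sigma^2z^2L}{8g^3}\quad(r=3),\qquad T\sim\sigma^2z^2\Big(\frac{4096L}{2187g^4}\Big)^{2/3}\quad(r=4). \tag{8}$$

Proof: See Appendix B.

For quadratics, the procedure is as follows.

**Algorithm 1 (Optimal Partition for a Quadratic Metamodel)**

**INPUT:** $h,d,L,\mu,\sigma,P^*$ and $r\in\{3,4\}$.

**INITIALIZE:** Run the pilot of Lemma 9 to obtain finalists $x_0\pm h/2$.

**PARTITION:**

- For $r=3$, use $[x_0-w,\ x_0+w]$ with $w=(2g/L)^{1/2}$.
- For $r=4$, use $[x_0-(1-1/\sqrt3)w,\ x_0+(1+1/\sqrt3)w]$ with $w=3^{5/6}(g/L)^{1/3}$.

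Take the two ends and the center as support points, rounded as in Appendix B.

**ALLOCATE:** Use the proportions $(\frac12,0,\frac12)$ for $r=3$ and $(\frac14+\frac{\sqrt3}8,\frac12,\frac14-\frac{\sqrt3}8)$ for $r=4$. Give each support point at least one run.

**SELECT:** Fit a quadratic to these runs and choose the finalist with the smaller fitted value.

The shares are proportional to the absolute coefficients of the comparison, which is the within-partition rule (B.1) of [6].

To summarize the results, take the supremum of $\liminf_{h\to0}T^*/T$ over valid metamodel procedures of degree $s$, or zero if there are none. We call its limit as $P^*\to1$ the *efficiency*.

**Corollary 8** *Under* (1), *for $s\ge2$ and $r\ge s+1$, the efficiency is $(c_r/c_{s,r})^{2r/(r-1)}$. It equals one only for $(s,r)=(2,3)$, and equals zero exactly when $r\ge s+3$. For $(s,r)=(2,4)$ it is $81/100$.*

Proof: Combine Theorems 1, 5 and 7 with Proposition 2. In the last case,

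$$\Big(\frac{512}{375}\cdot\frac{2187}{4096}\Big)^{2/3}=\Big(\frac{729}{1000}\Big)^{2/3}=\frac{81}{100}.\qquad∎$$

## 5 Numerical Example

This exact calculation shows that a partition of moderate size already guarantees nearly the limiting efficiency. Let $s=2$, $r=4$ and $d=140Lh^4$, and suppose that the finalists $\pm h/2$ are known.

Take the 27 locations from $-5.5h$ to $20.5h$, so that the finalists are the sixth and seventh. Simulate locations 1, 14 and 27 in the ratio $14:15:1$. In terms of the sample means,

$$\hat p(h/2)-\hat p(-h/2)=\frac{-14\bar Y_1+15\bar Y_{14}-\bar Y_{27}}{169}.$$

The bias involves five locations, vanishes on cubics, and equals $-840h^4$ on $x^4$. It is therefore a multiple of a fourth divided difference, and is at most $35Lh^4$ in absolute value. The standard deviation is $30\sigma/(169\sqrt T)$. Up to rounding, $T=\sigma^2z^2/(591.5Lh^4)^2$ runs suffice. Simulating only the two finalists takes $\sigma^2z^2/(70Lh^4)^2$ runs, about 71 times as many.

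For a lower bound, let $\varphi(x)=L(x^4-30hx^3+3375h^3x)/24$ on $[0,15h]$, extended to be odd with period $30h$. Then $\|\varphi^{(4)}\|=L$, $\varphi(h/2)-\varphi(-h/2)>d$ and $\|\varphi\|<660Lh^4$. For small $h$, the two-point argument of Appendix C applies to $3\mu x^2\pm\varphi$. Every valid procedure therefore needs at least $(591.5/660)^2>80\%$ of the budget of this three-point design.

## 6 Conclusions

We have determined the best partition and allocation for two-stage selection with a quadratic metamodel, for a smooth response on a fine one-dimensional grid. With a bounded third derivative, a centered partition is asymptotically optimal among all procedures. With a bounded fourth derivative, an off-center partition reaches 81% efficiency, and at high confidence no choice of support points, weights or negligible pilot does better. To benefit fully from greater smoothness, such a procedure must raise the degree of its metamodel.

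Theorem 5 takes $P^*$ close to one, and we do not know the exact constant for pilot-dependent designs at a fixed confidence level. It also does not cover reallocation throughout the whole budget, or a pilot-dependent boundary between the two finalists. For those procedures we prove only the bound of Proposition 2. Several design variables are a further open case, since the signs of a multivariate quadratic are much less constrained.

## A Proof of the Support Point Theorem

We begin with three facts.

First, let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Put $\chi_R=\chi(\cdot/R)$. If $f$ is smooth and $f^{(r)}$ has compact support, then $f$ is a polynomial of degree less than $r$ on each tail. Hence

$$\|(f\chi_R)^{(r)}-f^{(r)}\|=O(1/R). \tag{A.1}$$

Second, let $a$ have finitely many masses $a_i$ at points $t_i$, with $B(a)<\infty$. By (A.1), $a$ is *exact* on $\Pi_{r-1}$, meaning that $a(p)=p'(0)$ there. Taylor's formula gives

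$$a(f)-f'(0)=\int K_af^{(r)},\qquad K_a(t)=\sum_i a_i\frac{(t_i-t)_+^{r-1}}{(r-1)!}-\frac{(-t)_+^{r-2}}{(r-2)!}. \tag{A.2}$$

The kernel $K_a$ is continuous and vanishes outside the convex hull $I$ of $0$ and the atoms. Approximating its sign smoothly and using (A.1) gives $B(a)=\int|K_a|$. Thus $B(a)$ bounds the bias for every $f$ with $\|f^{(r)}\|\le1$, whether or not $f$ has compact support. Conversely, every finitely supported measure that is exact on $\Pi_{r-1}$ satisfies (A.2).

Third, a finitely supported measure belongs to $\mathcal M_s$ exactly when its masses have at most $s$ sign changes. For one direction, place a root at each change. For the other, a polynomial in $\Pi_s$ that alternates weakly at $s+2$ points vanishes at all of them, because its divided difference there is zero. In particular, every measure with at most $s+1$ atoms belongs to $\mathcal M_s$.

**Step 1: finite support suffices.** Let $a\in\mathcal M_s$, with polynomial $q$, have $B(a)<\infty$. It has constant sign on $(R_0,\infty)$ for some $R_0>0$. Take a smooth $f$ that vanishes on $(-\infty,R_0]$, with $f^{(r)}$ compactly supported and $0\le f^{(r)}\le1$. By (A.1) and Fatou's lemma, $\int f\,d|a|\le B(a)$. Letting $f^{(r)}$ increase to the indicator of $(R_0,\infty)$, and treating the left tail likewise, shows that $|a|$ has a finite $r$th moment.

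We use Richter's theorem [16]: given a finite positive measure on a Borel set and finitely many integrable functions, some finitely supported positive measure on that set has the same integrals.

Divide the line into the two tails $|x|>R$ and finitely many intervals of length at most $\epsilon$. On each piece, replace the positive and negative parts of $a$ by finitely supported measures with the same moments of orders $0,\dots,r$. Keep their atoms in that piece, and in $\{q\ge0\}$ and $\{q\le0\}$ respectively.

The result $\tilde a$ belongs to $\mathcal M_s$ and has $\|\tilde a\|\le\|a\|$. Taylor expansion about an endpoint of each piece gives, for $f\in\mathcal G$,

$$|a(f)-\tilde a(f)|\le\frac2{r!}\Big(\epsilon^r\|a\|+\int(|x|-R)_+^r\,d|a|\Big).$$

The right side can be made arbitrarily small. The infimum of $J$ over $\mathcal M_s$ may therefore be taken over finitely supported measures.

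**Step 2: sign changes of the kernel.** Let $a$ be finitely supported with $S$ sign changes and $B(a)<\infty$. We claim that

$$r\le S+2,\qquad K_a\text{ has at most }S+2-r\text{ sign changes}. \tag{A.3}$$

Let $\rho$ be the probability density proportional to $\exp(-1/(1-x^2/\epsilon^2))$ on $(-\epsilon,\epsilon)$. By (A.2),

$$(-1)^r(K_a*\rho)^{(r)}(x)=\sum_{t_i\ne0}a_i\rho(x-t_i)+\big(a(\{0\})\rho(x)+\rho'(x)\big).$$

For small $\epsilon$, the terms have disjoint supports. The last term changes sign once, since $\rho'/\rho$ decreases from $+\infty$ to $-\infty$. Inserting such a term in a sequence of signs adds at most two changes. The right side is thus nonzero and has at most $S+2$ sign changes.

Differentiating a nonzero smooth function of compact support adds at least one sign change. Hence $r\le S+2$, and $K_a*\rho$ has at most $S+2-r$ changes. Letting $\epsilon\to0$ proves (A.3). Together with Step 1, this settles the case $r\ge s+3$.

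**Step 3: at most $s+1$ atoms are needed.** Fix $N$ and minimize $J$ over the members of $\mathcal M_s$ with at most $N$ atoms, assuming that the infimum is finite. Closed norm balls in this set are weak-star compact, as in the proof of Lemma 4, and $J$ is lower semicontinuous. There is therefore a minimizer $a$, with nonzero masses at $t_1<\dots<t_n$. By (A.3), $n\ge r-1$.

The piecewise polynomial $K=K_a$ has only finitely many zeros in $I$. Otherwise it vanishes on a subinterval containing neither an atom nor $0$. By (A.2) and exactness, the atoms on the side of that subinterval away from $0$ then annihilate $\Pi_{r-1}$. Deleting them leaves $K$ unchanged on the near side and makes it zero on the far side. This reduces $J$, a contradiction.

Choose $F$ with $F^{(r)}=\operatorname{sgn}K$ almost everywhere on $I$, and extend $F^{(r)}=\pm1$ to the line without further sign changes.

Near $a$, the $r$ exactness constraints define a smooth manifold in the variables $(a_i,t_i)$. Indeed, a dependence among their gradients would give a nonzero member of $\Pi_{r-1}$ with $n\ge r-1$ double zeros. Nearby points of this manifold have the same sign pattern as $a$, so they remain in $\mathcal M_s$.

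Along a smooth curve $a^\theta$ in the manifold with $a^0=a$, the kernel changes uniformly by $O(\theta)$ and is supported within $O(\theta)$ of $I$. Its sign can disagree with $F^{(r)}$ only on a set of measure $o(1)$, where its size is $O(\theta)$. Therefore

$$J(a^\theta)=\sum_i|a_i^\theta|+a^\theta(F)-F'(0)+o(\theta).$$

The Lagrange conditions give $p\in\Pi_{r-1}$ such that $P=p-F$ satisfies

$$P(t_i)=\operatorname{sgn}a_i,\qquad P'(t_i)=0,\qquad P^{(r)}=-\operatorname{sgn}K\ \text{ a.e. on }I. \tag{A.4}$$

By (A.2), $\|a\|=a(P)=P'(0)-B(a)$, so $J(a)=P'(0)$.

We now count zeros, as is usual for perfect splines [12]. By (A.3), $P^{(r)}=\pm1$ changes sign at most $s+2-r$ times. Thus $P^{(r-1)}$ has at most $s+3-r$ zeros. By Rolle's theorem, $P'$ has at most $s+1$ zeros. Hence $n\le s+1$, whatever the value of $N$.

This proves that the two infima agree and are attained when finite. They are finite for $r=s+1$, since differentiating an interpolant on $s+1$ nodes is exact on $\Pi_s$.

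**Step 4: the value for $r=s+2$.** Put $\nu=(2^{r-1}r!)^{-1/r}$. For a zero $u$ of $C_r''$, let $P(x)=\pm C_r(\nu x+u)$, so that $|P^{(r)}|=1$. Let $a$ give the derivative at $0$ of the interpolant at the $r-1$ critical points of $P$.

This formula is exact on $\Pi_{r-2}$. It is also exact on $P'$, which vanishes at the nodes and has $P''(0)=0$. It is therefore exact on $\Pi_{r-1}$. By (A.3), its masses alternate and $K_a$ has constant sign.

Choose the sign of $P$ so that $P(t_i)=\operatorname{sgn}a_i$. Since $0$ lies strictly between the extreme nodes, (A.2) shows that $K_a$ has the sign of the last mass. The leading coefficient of $P$ has the opposite sign. Thus (A.4) holds, and $J(a)=P'(0)=\nu|C_r'(u)|$.

Conversely, a minimizer from Step 3 has $r-1$ alternating masses. Its function $P$ is a polynomial with leading coefficient $\pm1/r!$ and critical values alternating between $1$ and $-1$. It reaches the next alternating value once beyond each extreme critical point, so it equioscillates $r+1$ times on an interval. Chebyshev's theorem gives $P(x)=\pm C_r(\nu x+u)$. Exactness gives $P''(0)=a(P')=0$, so $C_r''(u)=0$. This proves (5).

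For $r=4$ we have $u=\pm1/\sqrt6$ and $|C_4'(u)|=32/(3\sqrt6)$, which gives $c_{2,4}^4=4096/2187$. ∎

## B Proof of the Optimal Allocations

**Lemma 9** *For $0<\alpha<1$, a pilot with $O(h^{-2r/(r-1)}/\alpha)$ runs returns two adjacent locations that include $x_b$ with probability at least $1-\alpha$, uniformly over $\mathcal F_r$.*

Proof: Use scales $\ell=2^kh$, decreasing from a small constant to $h$. At each scale we hold an interval that contains $[x_b-2h,x_b+2h]$ and is covered by a bounded number of pieces of length $\ell$. Initially this interval is $[-\frac34,\frac34]$.

Around each piece, interpolate the sample means at $r$ equally spaced design locations. Their spacing $w$ is within a factor of two of $\epsilon_0\ell^{1/(r-1)}$. If $\eta$ is the largest error of these means, the derivative of the interpolant has error $O(Lw^{r-1}+\eta/w)$ on the piece.

Choose $\epsilon_0$ so that the first term is at most $\mu\ell/8$. Then choose the initial scale small enough that the nodes surround each piece and stay in the domain. By Chebyshev's inequality, $O(2^k\ell^{-2r/(r-1)}/\alpha)$ runs keep the second term below $\mu\ell/8$ on all pieces, except with probability $\alpha2^{-k-1}$. These budgets sum to the stated order.

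On the successful event, integrating the estimated derivative gives a function $\hat y$ such that $\hat y-y$ is $(\mu\ell/4)$-Lipschitz. Let $\hat x$ minimize $\hat y$ over the locations in the current interval. By (2), either $\hat x=x_{b'}$ or $|\hat x-x_b|\le\ell/4$. We may therefore continue with $[\hat x-3\ell,\hat x+3\ell]\cap[-\frac34,\frac34]$.

At $\ell=h$ we have $\hat x\in\{x_b,x_{b'}\}$. Return $\hat x$ and its neighbor with the smaller value of $\hat y$. If $\hat x=x_{b'}$, this neighbor is $x_b$, because the other neighbor has an estimate larger by at least $4\mu h^2-\mu h^2/2$. ∎

Since $g=o(h)$, we may let $\alpha\to0$ so slowly that the pilot has $o(g^{-2r/(r-1)})$ runs. When it succeeds, the means of the finalists $x_0\pm h/2$ differ by at least $\min(d,\mu h^2)=d$ for small $h$.

For $\tau>0$, let $Z_\tau$ be the odd multiples of $\tau$, and put $D_\tau f=(f(\tau)-f(-\tau))/(2\tau)$. A *grid version* of a finitely supported measure $a$ is a family of measures $a_\tau$ on $Z_\tau$ such that, as $\tau\to0$:

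- the number of atoms is bounded, and the atoms stay in a fixed interval $[-R,R]$;
- $a_\tau(p)=D_\tau p$ for all $p\in\Pi_{r-1}$;
- $a_\tau\to a$ weakly and $\|a_\tau\|\to\|a\|$.

**Lemma 10** *Let $J(a)=c<\infty$ and $\tau=h/(2\delta_c)$, and let a grid version of $a$ have masses $a_i$ at $t_i$. After the pilot, choose between the finalists by the sign of $W=\sum_ia_i\bar Y(x_0+\delta_ct_i)$. With runs proportional to $|a_i|$, this rule is valid for a total budget $(1+o(1))T(c)$.*

Proof: The worst value of $|a_\tau(f)-D_\tau f|$ over $\|f^{(r)}\|\le1$ tends to $B(a)$. To see this, subtract from $f$ its Taylor polynomial of degree $r-1$ at $0$. The remaining functions form a relatively compact subset of $C^1[-R,R]$, on which $a_\tau(f)-D_\tau f$ converges uniformly to $a(f)-f'(0)$.

Apply this to $f(t)=y(x_0+\delta_ct)/A_c$, which has $|f^{(r)}|\le1$ on $[-R,R]$. When the pilot succeeds, $|D_\tau f|\ge c$. The mean of $W$ then has the correct sign and absolute value at least

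$$A_c(c-B(a)-o(1))=A_c(\|a\|-o(1)).$$

With $\lceil T|a_i|/\|a_\tau\|\rceil$ runs at each node, its standard deviation is at most $\sigma\|a_\tau\|/\sqrt T$. Hence, uniformly over $\mathcal F_r$,

$$PCS\ge(1-\alpha)\,\Phi\big((1-o(1))A_c\sqrt T/\sigma\big).$$

This reaches $P^*$ for some $T=(1+o(1))T(c)$. ∎

Proof of Theorem 7: It remains to realize a grid version of an optimal $a$ as a least squares comparison.

Case 1: $r=s+1$. Add nodes of mass zero until there are $s+1$, and round the nodes to $Z_\tau$. Let $a_\tau$ apply $D_\tau$ to the interpolant. Since $a$ is exact on $\Pi_s$, continuity shows that this is a grid version. With at least one run at each node, the least squares fit is the interpolant of the sample means.

For $s=2$, the optimal formula is the central difference at $\pm3^{1/3}$ (Appendix C). Multiplying by $\delta_{c_3}$ gives the half-width in Algorithm 1.

Case 2: $s=2$, $r=4$. The critical points of $C_4$ are $0$ and $\pm1/\sqrt2$. Step 4 of Appendix A with $u=-1/\sqrt6$, scaled by (4), gives the nodes and proportions in Algorithm 1. We must round them without losing exactness on cubics.

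Choose coprime positive integers $m<n$, and a positive integer $k$ with $n\mid k$ and $m\mid k+1$. In units of $h$ from $x_0$, take the half-integer nodes

$$\xi_1=-k-\tfrac12,\qquad\xi_2=k+\tfrac12+\frac{mk}n,\qquad\xi_3=k+\tfrac12+\frac{n(k+1)}m.$$

Then $(\xi_1+\xi_2)(\xi_1+\xi_3)=\xi_1^2-\frac14$, so $\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3=-\frac14$. The cubic $\prod_i(x-\xi_i)$ therefore takes equal values at $\pm\frac12$. It follows that the fitted comparison is exact on cubics.

By the Chinese remainder theorem, $k$ can be chosen within $mn$ of $(1-1/\sqrt3)w/h$, which tends to infinity. Let $m/n\to(\sqrt3-1)/2$ slowly enough that $mn=o(w/h)$. The scaled nodes then converge to the optimal ones, and so do the masses.

Case 3: $r=s+2$ with $s>2$. Replace the first optimal node $t_1$ by $t_1\pm\eta$, and differentiate the interpolant on the resulting $r$ nodes. Write the contribution of the two new nodes as

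$$\alpha_\eta\frac{f(t_1+\eta)+f(t_1-\eta)}2+\beta_\eta\frac{f(t_1+\eta)-f(t_1-\eta)}{2\eta}.$$

The exactness equations have coefficients that are polynomials in $\eta^2$. At $\eta=0$ they form a nonsingular Hermite system, solved by $a$ with $\beta_0=0$. Hence $\beta_\eta=O(\eta^2)$, and both new masses tend to $a_1/2$. For small $\eta$, the masses are nonzero and still have $s$ sign changes.

Round these nodes to $Z_\tau$ and apply $D_\tau$ to the interpolant. Letting $\eta\to0$ sufficiently slowly gives a grid version with $s$ sign changes. Choose $q\in\Pi_s$ with the strict signs of its masses $a_i$, and divide the weight $a_i/q(t_i)$ equally among the runs at the $i$th node. As in (3), the weighted least squares comparison is a positive multiple of $W$.

In each case the pilot runs receive weight zero, and Lemma 10 applies. Formula (8) follows from (4). ∎

## C The Unrestricted Benchmark

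Kolmogorov's inequality [13] states that $|f'(0)|\le c_r$ whenever $\|f\|\le1$ and $\|f^{(r)}\|\le1$ on $\mathbb R$. Equality holds for the odd periodic Euler spline $\mathcal E$, normalized so that $\|\mathcal E\|=\|\mathcal E^{(r)}\|=1$ and $\mathcal E'(0)=c_r$. The points where $|\mathcal E|=1$ form an arithmetic progression. The derivative $\mathcal E^{(r)}=\pm1$ changes sign along a progression with the same step.

Proof of Proposition 2: For the lower bound, fix $0<c<c_r$. By Lemma 3, both responses $y_{\mathcal E}^\pm$ belong to $\mathcal F_r$ for small $h$. Given independent observations $Z_t\sim N(\pm A_c,\sigma^2)$, we can simulate a run at any $x$ by returning

$$3\mu x^2+\mathcal E(x/\delta_c)Z_t+N\big(0,\ \sigma^2(1-\mathcal E(x/\delta_c)^2)\big),$$

where the last term is independent noise. Any sequential procedure thus gives a test of the sign from $T$ such observations. By the Neyman–Pearson lemma, its average success probability is at most $\Phi(A_c\sqrt T/\sigma)$. Hence $T^*\ge T(c)$.

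For the upper bound, fix $c>c_r$. There is a finite set $S$ such that, for all $f$ with bounded $r$th derivative,

$$|f'(0)|\le c\max\big(\max_S|f|,\ \|f^{(r)}\|\big).$$

Otherwise, let $S$ increase to the rationals and take normalized counterexamples. They are bounded at $r$ fixed points and have $\|f^{(r)}\|\le1$. A subsequence converges locally in $C^{r-1}$, and its limit violates Kolmogorov's inequality.

The Hahn–Banach theorem on $\ell^\infty(S)\times L^\infty(\mathbb R)$ now gives $f'(0)=a(f)+\beta(f^{(r)})$, where $a$ is a measure on $S$, $\beta$ is a bounded functional, and $\|a\|+\|\beta\|\le c$. Thus $J(a)\le c$.

Round the atoms of $a$ to $Z_\tau$. Restore exactness by adding masses of size $o(1)$ near $r$ fixed distinct points. This is a grid version, so Lemma 10 gives $T^*\le(1+o(1))T(c)$. Letting $c\to c_r$ in both bounds proves the first assertion.

Finally, for a finitely supported $a$ with $J(a)<\infty$, (A.2) gives

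$$c_r=a(\mathcal E)-\int K_a\mathcal E^{(r)}\le J(a). \tag{C.1}$$

For $r=3$, the central difference at $\pm t$ has $J=1/t+t^2/6$. This equals $c_3$ at $t=3^{1/3}$, so $c_{2,3}=c_3$.

Suppose that a minimizer from Step 3 of Appendix A, with $n$ atoms, gives equality in (C.1). Its atoms then lie at extrema of $\mathcal E$, and $K_a\mathcal E^{(r)}\le0$ almost everywhere. Between the extreme atoms, $\mathcal E^{(r)}$ changes sign at least $n-2$ times. So does $K_a$, since it has only finitely many zeros there. By (A.3), $n-2\le n+1-r$, so $r\le3$. Hence $c_{s,r}>c_r$ for $r\ge4$. ∎
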